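# ONE COUPLING, ONE SUPERMARTINGALE: A SHORT PROOF OF THE DECISION-TABPFN REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the Decision-TabPFN paper bounds the regret of a Bayesian planner for perishable inventory under cyclic demand of unknown period. We give a simpler proof for the same policy under the same assumptions. One comparison of two stores, made unit by unit, bounds the value of starting stock. Regret is then controlled by a supermartingale under the planner's own demand model, and one change of measure returns to the true law. The argument needs no estimate of forecast errors and no decomposition of Bellman residuals. It reaches the paper's refined constant directly and also gives a high-probability bound.

## 1 INTRODUCTION

Must we show that a planner forecasts well before we can show that it orders well? Theorem 6.3 of Anonymous (2026), hereafter *the source*, is proved that way. Its proof measures the forecast error in every period and converts each error into lost profit. Two obstacles account for most of the work.

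The physical obstacle is that starting stock can affect sales long after it has gone. The source compares each inventory with the empty one. It obtains an upper bound from issuance formulas and a conservation identity, a lower bound from a second argument, and a sharper constant from a third. We compare two arbitrary inventories once. The key observation is that a unit earns at least as much when fewer units stand ahead of it.

The statistical obstacle is that the planner's Bellman equation fails under the true law. The source splits the resulting residual, cancels one part between policies, and bounds the other by total variation. It then applies Pinsker's inequality, Cauchy–Schwarz, and the chain rule for relative entropy. We work under the planner's law, where the residual is zero. The true law enters only in the last inequality.

This note provides: **(i)** a single coupling that yields the refined inventory constant; **(ii)** a direct passage from the Bellman equation to the full regret theorem; and **(iii)** a tail bound from the same calculation.

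## 2 RELATED WORK

**The original guarantee.** The model, policy, expected-regret theorem, and constants are due to the source. The theorem also appears in Qiao et al. (2026), whose main text describes the same proof route. We retain the source's demand clipping and likelihood comparison. Waiting for expiration, copying orders, and telescoping model values also occur there, in separate arguments. None of its lemmas is assumed here.

**Inventory at the unit level.** Following individual units is an established method (Muharremoglu & Tsitsiklis, 2008; Levi et al., 2007). Zhang et al. (2016) analyze perishable approximation algorithms by dynamically rematching units. Our two stores receive common orders, so fixed labels suffice.

**Mixtures and changes of measure.** Mixture dominance is standard in universal prediction (Merhav & Feder, 1998; Hutter, 2003). The exponential supermartingale method is due to Hoeffding (1963) and Azuma (1967). Turning an exponential moment under one law into a mean under another is the transportation argument of Bobkov & Götze (1999), which is dual to Pinsker-type inequalities. Talebi & Maillard (2018) use it in reinforcement learning. We apply it once, to the regret of the entire trajectory. For prediction without a controlled state, Frey et al. (2026) give tail bounds polynomial in $1/\delta$. Our logarithmic dependence uses pointwise dominance, which is stronger than a relative-entropy bound.

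## 3 PROBLEM FORMULATION

**Inventory.** A product has lifetime $m\ge1$, zero lead time, and orders $a_t\in\{0,\dots,A\}$, where $A\ge1$. The closing stock $\mathbf v_t\in\{0,\dots,A\}^m$ lists cohorts from oldest to youngest, with $\mathbf v_0=\mathbf 0$. In period $t$, the cohort $v_{t-1,1}$ expires, the others age, and $a_t$ arrives. Demand $D_t$ is then served under a fixed rule, FIFO or LIFO, and unmet demand is lost. With $y_t$ units sold, profit is

$$P_t=ry_t-K\mathbf 1\{a_t>0\}-ca_t-h\|\mathbf v_t\|_1-p(D_t-y_t)-e\,v_{t-1,1}.$$

All coefficients are known and nonnegative. Demands are independent nonnegative integers with finite means, and each is observed after the order is placed. Their laws repeat with an unknown period $H\le H_{\max}$. For $T\ge1$, put $J_T(\pi)=\mathbb E_\pi\sum_{t=1}^TP_t$.

The shelf never holds more than $mA$ units. Hence $Z_t=\min\{D_t,mA\}$, which takes $d=mA+1$ values, suffices to compute the next stock and the adjusted reward:

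$$\mathbf v_t=F(\mathbf v_{t-1},a_t,Z_t),\qquad W_t:=P_t+pD_t=W(\mathbf v_{t-1},a_t,Z_t).$$

The function $W$ lies between $-(K+cA+hmA+eA)$ and $(r+p)mA$, an interval of length

$$\mathcal R=(r+p+h)mA+(c+e)A+K.$$

On a common demand path, differences between policies are the same in $W_t$ as in $P_t$. The source adds a constant to $W$, which changes no decision.

**Demand model.** Let $\mathbb P$ be the true law of $Z_{1:T}$. For a candidate period $k$, draw an independent $\mathrm{Dirichlet}(1,\dots,1)$ distribution for each residue modulo $k$. Then draw the $Z_t$ independently from the distributions of their residues. Call the resulting sequence law $\mathbb Q_k$. The planner uses

$$\mathbb Q=\frac1{H_{\max}}\sum_{k=1}^{H_{\max}}\mathbb Q_k,$$

which gives every sequence positive probability.

**Checked policy.** Set $U_{T+1}=0$ and

$$\begin{aligned}
Q^{\rm mix}_t(\mathbf v,z_{<t},a)&=\mathbb E_{\mathbb Q}\big[W(\mathbf v,a,Z_t)+U_{t+1}(F(\mathbf v,a,Z_t),Z_{\le t})\,\big|\,Z_{<t}=z_{<t}\big],\\
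U_t(\mathbf v,z_{<t})&=\max_a Q^{\rm mix}_t(\mathbf v,z_{<t},a).
\end{aligned}\tag{1}$$

Thus $U_t$ is the optimal remaining expected reward under $\mathbb Q$. The *gap* of an order is $U_t-Q_t^{\rm mix}\ge0$.

Fix a warm-up length $0\le N_0\le T$ and deterministic tolerances $\epsilon_t\ge0$. The policy $\pi^{\rm C}$ orders arbitrarily for $N_0$ periods. Afterwards it receives a proposal from TabPFN or any other non-anticipating rule. It executes the proposal if the gap is at most $\epsilon_t$, and a maximizer in (1) otherwise.

## 4 FROM MIXTURE DOMINANCE TO INVENTORY REGRET

The theorem rests on one fact about the mixture and one about the shelf. Appendix A gives complete proofs.

### 4.1 What the mixture supplies

Let $n_j$ count the periods $t\le T$ in residue $j$ modulo $H$. The source's complexity term is

$$\mathcal C_T(H)=\log H_{\max}+\sum_{j=1}^H\log\binom{n_j+d-1}{d-1}\le\log H_{\max}+H(d-1)\log(T+d).\tag{2}$$

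**Proposition 4.1** (Pointwise dominance)**.** *Every sequence satisfies $\mathbb P(z_{1:T})\le\exp(\mathcal C_T(H))\,\mathbb Q(z_{1:T})$.*

### 4.2 What starting stock can change

The source states its theorem with $\mathcal S=m\mathcal R+2(r+p)mA$. Its Appendix A.11 refines this constant to

$$\mathcal S_\sharp=(m-1)A(r+p)+(m-1)A(r+p-c)^++A\sum_{i=1}^m\big[(i-1)h+e\big].\tag{3}$$

The first two terms total at most $2(r+p)mA$, and the third is at most $m\mathcal R$. Hence $\mathcal S_\sharp\le\mathcal S$.

**Lemma 4.2** (Value of starting stock)**.** *For every $t$, every history $z_{<t}$, and all $\mathbf v,\mathbf v'\in\{0,\dots,A\}^m$,*

$$U_t(\mathbf v,z_{<t})-U_t(\mathbf v',z_{<t})\le\mathcal S_\sharp.$$

In the proof, one store skips $m-1$ orders and then copies the other. It does at least as well on every unit they share. The three terms of (3) pay for the units they do not share.

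### 4.3 The guarantee

**Theorem 4.3** (Regret of the checked policy)**.** *For every non-anticipating policy $\pi$, including the dynamic optimum $\pi^\star$ that knows the demand laws and phase,*

$$J_T(\pi)-J_T(\pi^{\rm C})\le(\mathcal R+\mathcal S_\sharp)\Big[N_0+\sqrt{2T\mathcal C_T(H)}\Big]+\sum_{t=N_0+1}^T\epsilon_t.\tag{4}$$

*Moreover, run both policies on the same demands and let $0<\delta<1$. With probability at least $1-\delta$, their realized profit difference obeys the same bound with $\mathcal C_T(H)+\log(1/\delta)$ in place of $\mathcal C_T(H)$.*

Since $\mathcal S_\sharp\le\mathcal S$, Eq. (4) contains the source's Theorem 6.3 and its refinement. By (2), the bound is $O(\sqrt{T\log T})$ when the problem parameters are fixed and $\epsilon_t=\epsilon_0/t$.

The proof tracks the comparator's lead, counting both the reward collected so far and the model value of what remains. Under $\mathbb Q$, this lead moves by bounded steps and, after warm-up, rises by at most $\epsilon_t$ on average. A large lead is therefore exponentially unlikely under $\mathbb Q$. Passing to $\mathbb P$ costs only the factor $\exp(\mathcal C_T(H))$, which is polynomial in $T$.

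## 5 DISCUSSION AND CONCLUSION

The planner's regret can be bounded without examining any individual forecast. It suffices that its sequence law dominates the truth and that starting stock has a bounded effect on value. The scope is the same as in the source: lost sales, observed demand, and planning to the end of the horizon. The argument does not reduce the cost of that planning, and it holds equally for every proposer.

## AI USE STATEMENT

This note was written by an AI system. Its proofs rely on no numerical computation and have not been machine-checked.

## A COMPLETE PROOF OF THE GUARANTEE

### A.1 Two stores, compared unit by unit

*Proof of Lemma 4.2.* Two stores face the same demands, drawn from $\mathbb Q(\cdot\mid z_{<t})$. The *leader* starts from $\mathbf v$ and orders optimally. The *follower* starts from $\mathbf v'$, orders nothing for $m-1$ periods, and then copies the leader's orders. This is feasible because those orders are functions of past demand. Give each copied unit the same label in both stores and call it *shared*. Serve units of equal age in label order.

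The follower's shelf is empty just before the first copied order arrives. From then on, **its shelf is a subset of the leader's**. Delivery and expiration preserve this inclusion. So does service in any period $s$: a unit left unsold by the follower had at least $Z_s$ units ahead of it, and those units were also ahead of it in the leader's store.

Credit each unit with its own cash flow during periods $t,\dots,T$. This is $-c$ on purchase, $r+p$ on sale, $-h$ for each period that it ends on the shelf, and $-e$ on expiration. A store's total adjusted reward is the sum of these flows less setup fees.

By the inclusion, a shared unit incurs a holding or expiration charge for the follower only when it does for the leader. Once the leader sells it, it is also off the follower's shelf, before its expiration date, so the follower has sold it too. The follower therefore earns at least as much on every shared unit. It also pays no more in setup fees. Only three groups of units remain:

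- The leader's initial units earn at most $(m-1)A(r+p)$, since the oldest cohort cannot be sold.
- The units in the leader's first $m-1$ orders earn at most $(m-1)A(r+p-c)^+$.
- The follower's initial cohort $i$ has at most $A$ units, each costing at most $(i-1)h+e$.

Thus the leader's advantage is at most $\mathcal S_\sharp$ on every path. The same count applies if the horizon ends before any order is copied. In expectation, the leader earns $U_t(\mathbf v,z_{<t})$ and the follower earns at most $U_t(\mathbf v',z_{<t})$. □

### A.2 Counting demand tables

*Proof of Proposition 4.1.* Under the uniform Dirichlet prior, $n$ draws produce any given count vector $(k_0,\dots,k_{d-1})$ with probability

$$\frac{n!}{\prod_zk_z!}\cdot\frac{(d-1)!\prod_zk_z!}{(n+d-1)!}=\binom{n+d-1}{d-1}^{-1}.$$

Each table of counts by residue modulo $H$ therefore has mass $\exp(-\mathcal C_T(H))$ under $\mathbb Q_H/H_{\max}$. It has mass at most one under $\mathbb P$. Both measures spread a table's mass evenly over the sequences that produce it. Hence $\exp(-\mathcal C_T(H))\,\mathbb P\le\mathbb Q_H/H_{\max}\le\mathbb Q$. □

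### A.3 One supermartingale

We use Hoeffding's lemma (Hoeffding, 1963): if $Y$ lies in an interval of length $2B$ and $\lambda>0$, then

$$\mathbb E\exp(\lambda Y)\le\exp\big(\lambda\,\mathbb EY+\lambda^2B^2/2\big).\tag{A.1}$$

Indeed, the second derivative of $\log\mathbb E\exp(\lambda Y)$ is the variance of a law on that interval, so it is at most $B^2$.

*Proof of Theorem 4.3.* Put $B=\mathcal R+\mathcal S_\sharp$ and $\mathcal C=\mathcal C_T(H)>0$. Assume $B>0$, since otherwise all profits vanish.

We may take both policies' orders to be functions of $Z_{<t}$. To see this, generate demand as $D_t=Z_t+\mathbf 1\{Z_t=mA\}O_t$. The overflows $O_t$ are drawn independently of one another and of $Z_{1:T}$, with the law of $D_t-mA$ given $D_t\ge mA$ (zero if that event is null). Condition on the overflows and on both policies' random seeds. The law of $Z_{1:T}$ is still $\mathbb P$. On histories of $\mathbb P$-probability zero, let both policies take maximizers in (1), so that the check holds at every history after warm-up.

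Run both policies on the same demands, and define the lead of $\pi$ by

$$M_t=\sum_{s\le t}\big(W_s^\pi-W_s^{\rm C}\big)+U_{t+1}(\mathbf v_t^\pi,Z_{\le t})-U_{t+1}(\mathbf v_t^{\rm C},Z_{\le t}).$$

Then $M_0=0$, and $M_T$ is the realized profit difference. Each reward difference is at most $\mathcal R$ in absolute value. By Lemma 4.2, the value difference is at most $\mathcal S_\sharp$ in absolute value. It follows that $M_{N_0}\le N_0B$. It also follows that $M_t$ lies within $B$ of $\sum_{s<t}(W_s^\pi-W_s^{\rm C})$, a number determined by $Z_{<t}$.

Let $g_t^\pi$ and $g_t^{\rm C}$ be the gaps of the two executed orders. For $t>N_0$, Eq. (1) and the check give

$$\mathbb E_{\mathbb Q}[M_t\mid Z_{<t}]=M_{t-1}-g_t^\pi+g_t^{\rm C}\le M_{t-1}+\epsilon_t.$$

By (A.1),

$$\mathbb E_{\mathbb Q}[\exp(\lambda M_t)\mid Z_{<t}]\le\exp\big(\lambda M_{t-1}+\lambda\epsilon_t+\lambda^2B^2/2\big).\tag{A.2}$$

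Set $X=M_T-N_0B-\sum_{t=N_0+1}^T\epsilon_t$. Apply Jensen's inequality, then Proposition 4.1, then (A.2) for $t=T,\dots,N_0+1$:

$$\exp(\lambda\,\mathbb E_{\mathbb P}X)\le\mathbb E_{\mathbb P}\exp(\lambda X)\le\exp(\mathcal C)\,\mathbb E_{\mathbb Q}\exp(\lambda X)\le\exp\big(\mathcal C+\lambda^2TB^2/2\big).\tag{A.3}$$

Taking $\lambda=\sqrt{2\mathcal C/T}/B$ gives $\mathbb E_{\mathbb P}X\le B\sqrt{2T\mathcal C}$, which is (4).

For $x>0$, Markov's inequality and (A.3) with $\lambda=x/(TB^2)$ give

$$\mathbb P(X>x)\le\exp\big(\mathcal C-x^2/(2TB^2)\big).$$

The right side equals $\delta$ at $x=B\sqrt{2T(\mathcal C+\log(1/\delta))}$. Neither bound depends on the overflows or seeds, so averaging over them completes the proof. □
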